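# Sharp Limits on Auditing Personalized Prediction with Locally Private Group Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized classifier makes fair use of $k$ binary attributes if none of the $d=2^k$ groups they define loses accuracy. Monteiro Paes, Long, Ustun and Calmon showed that checking this to tolerance $\epsilon$ needs order $d\log d/\epsilon^2$ samples when the auditor sees everyone's attributes. We find the exact asymptotic cost when the attributes are released under pure $\alpha$-local differential privacy. Groups are equally likely, features and labels are public, $\alpha$ is fixed, and $d\to\infty$. In the worst case over classifiers and distributions, vanishing error needs $(2+o(1))\,d^2\log d/(\epsilon^2V)$ people, and this many suffice. For one round of communication, $V=\sinh^2(\alpha/2)$. For two rounds, $V$ is strictly larger, by a factor that approaches four, and its closed form changes at $\alpha=\log 3$. No further interaction helps: below the two-round threshold, even protocols that question the same people repeatedly are asymptotically no better than guessing. We also find the exact asymptotic minimax mean-square error for estimating the smallest group gain.

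## 1 Introduction

People who give personal attributes to a predictive model should not receive worse predictions in return. Monteiro Paes et al. (2022) measure this by the *benefit of personalization* (BoP), the smallest gain in accuracy over all groups. Their lower bounds limit a verifiable model to about 19 binary attributes, even with one record for every living person.

Their auditor reads each person's attributes directly. Yet their motivating attributes include HIV status, which a patient may disclose to a doctor and withhold from an auditor. Local differential privacy lets that patient send a randomized report instead. We ask how much stronger the limits become in this case.

Known results leave a gap. Private histograms give an audit with $O(d^2\log d/\epsilon^2)$ people, and a two-point argument gives a lower bound of order $d^2/\epsilon^2$. The logarithm pays for not knowing which group is harmed, and there are two reasons to suspect that it is avoidable. First, the auditor needs only the minimum, and can ask questions adaptively. An auditor who chooses which groups to sample does remove the logarithm (Even-Dar et al., 2002). Second, the construction that gives the logarithm without privacy fails here. It lowers one group's gain while fixing all the others. This moves the average gain by $\epsilon/d$, which $O(d^2/\epsilon^2)$ people suffice to detect.

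We show that the logarithm is necessary and determine its coefficient. For equally likely groups, fixed $\alpha$, worst-case classifiers and $d\to\infty$, our contributions are:

1. We find the exact sample threshold for testing fair use over all fully interactive locally private protocols. Below it, the advantage over guessing tends to zero.
2. We attain this threshold in two rounds with one message per person, and we find the strictly larger threshold for vanishing error in one round.
3. We find the minimax mean-square error (MSE) for estimating the BoP, including its constant.

### 1.1 Related Work

**Auditing Personalization.** Cornelis et al. (2026) extend the testing bound of Monteiro Paes et al. (2022) to regression and explanation. Monteiro Paes et al. (2023) reduce the cost of multi-group audits by relaxing the worst-group criterion. These works observe group membership. Privacy for the group attribute alone is studied in fair learning by Jagielski et al. (2019) and Mozannar et al. (2020). Juarez and Korolova (2023) measure group disparities under local privacy.

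**Private Histograms.** Sup-norm rates are studied by Bassily and Smith (2015) and Canonne and Gentle (2025), and give the order of our upper bound. Lower bounds for a whole histogram do not imply lower bounds for its minimum. Our one-round randomizer is the optimized unary encoding of Wang et al. (2017), and its constant also appears in Ye and Barg (2018). Screening candidates before a second round is an established idea (Even-Dar et al., 2002; Qin et al., 2016). To our knowledge, the two-round constant is new.

**Interaction in Local Privacy.** A sequential protocol questions each person once, while a fully interactive protocol may return to them. Full interaction can save exponentially many samples (Joseph et al., 2020). Acharya et al. (2023) give high-dimensional lower bounds for sequential protocols, and Steinberger (2024) gives exact constants for them in fixed dimension. For full interaction, Duchi and Rogers (2019) obtain estimation rates and Joseph et al. (2019) treat simple hypothesis tests, both up to constant factors. We obtain an exact constant under full interaction for a composite test in growing dimension. We use the truncated second-moment method (Ingster and Suslina, 2003) and the covariance inequality of Brascamp and Lieb (1976).

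## 2 Framework

### 2.1 Preliminaries

There are $N$ people with i.i.d. records $(X_i,S_i,Y_i)$. The label $Y_i$ is binary, and the group $S_i$ is uniform on $[d]$, where $d=2^k$. The auditor sees $W_i=(X_i,Y_i)$. A group-blind classifier $h_0(x)$ and a personalized classifier $h_g(x,s)$ are fixed and known. Logarithms are natural unless marked.

**Definition 1 (BoP; Monteiro Paes et al., 2022).** Let
$$\Delta(W,j)=\mathbf 1\{h_g(X,j)=Y\}-\mathbf 1\{h_0(X)=Y\}.$$
The gain of group $j$ is $\gamma_j=\mathbb E[\Delta(W,j)\mid S=j]$, and the BoP is $\gamma=\min_j\gamma_j$. Fair use means $\gamma\ge0$.

Our upper bounds hold for every pair of classifiers. Our lower bounds hold for every pair that satisfies the following condition.

**(A)** There is a feature value $x_0$ with $h_g(x_0,j)\ne h_0(x_0)$ for all $j$.

### 2.2 Private Audits

**Definition 2 (Protocol).** All $W_i$ and a random seed are public. At each step, the public history determines a speaker $i$. That person publishes a message computed from $S_i$, the history and their own private coins. Alphabets are finite and the number of steps is bounded, with no restriction on either size. We require *$\alpha$-local privacy*: for every value of the public data and seed, changing one $S_i$ changes the probability of any transcript by a factor of at most $\kappa=e^\alpha$.

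This is the fully interactive model. In a *one-round* protocol, each person sends one message without seeing any others. In a *two-round* protocol, a second batch of people may see the messages of the first batch.

Two constants govern the results:
$$
V_1=\sinh^2\frac\alpha2=\frac{(\kappa-1)^2}{4\kappa},\qquad
V_2=\begin{cases}\frac14\sinh^2\alpha,&\alpha\le\log3,\\[3pt](1-e^{-\alpha})^2\left(\sqrt{1+e^\alpha}-1\right)^2,&\alpha\ge\log3.\end{cases}
$$

## 3 Testing for Fair Use under Privacy

All proofs are in the supplementary material.

### 3.1 Hypothesis Test Framework

We test
$$H_0:\gamma\le-\epsilon\qquad\text{against}\qquad H_1:\gamma\ge0.$$
The error of a protocol and decision rule is
$$P_e=\sup_{H_0}\Pr(\text{decide }H_1)+\sup_{H_1}\Pr(\text{decide }H_0).$$
Guessing has $P_e=1$.

### 3.2 Limits of Testing

**Theorem 1 (Exact thresholds).** *Fix $\alpha>0$ and $c>0$. Let $d\to\infty$, and let $\epsilon\in(0,1/2]$ depend arbitrarily on $d$. For $q\in\{1,2\}$ put*
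$$N_q=\frac{2d^2\log d}{\epsilon^2V_q}.$$

*(a) If $c>1$ and $N\ge cN_q$, a $q$-round protocol with one message per person has $P_e\to0$.*

*(b) If (A) holds, $c<1$ and $N\le cN_2$, the infimum of $P_e$ over all fully interactive protocols tends to $1$.*

*(c) If (A) holds, $c<1$ and $N\le cN_1$, every one-round protocol has $P_e\ge(1-c)^2/2-o(1)$.*

The constants come from a variance problem. A person's messages multiply the prior probability of each group by a factor. Privacy confines these factors to an interval $[a,\kappa a]$ that contains $1$. Their variance over the suspected groups measures how well the messages tell those groups apart.

**Lemma 1 (Variance bound).** *For $a\in[1/\kappa,1]$ and $u\in[a,\kappa a]$, let $g(a,u)=(\kappa a-u)(u-a)$. This is the largest variance of a random variable with values in $[a,\kappa a]$ and mean $u$.*

*(i) We have $g(a,1)\le V_1$, with equality at $a=(\kappa+1)/(2\kappa)$.*

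*(ii) There is $\lambda>0$ such that $g(a,u)\le V_2+\lambda(u-1)$ throughout this domain. Equality holds at two points $(1/\kappa,u_-)$ and $(1,u_+)$ with $u_-<1<u_+$.*

If every group is suspected, the mean factor $u$ must equal $1$. After screening, it need only equal $1$ in expectation. This is why a second round helps.

For the converse, we add a small unknown Gaussian perturbation to every group's gain. This hides sums over many groups while barely changing any one gain. Averaging over the perturbation makes the log-likelihood nearly quadratic, with a Hessian bounded independently of the protocol. We then show that only polylogarithmically many groups can receive more information than Lemma 1 allows, and that the harmed group is unlikely to be among them.

### 3.3 Implications of the Limits of Testing

**Corollary 1 (Number of attributes).** *Fix $\alpha$, and let $\epsilon\le1/2$ and $N\epsilon^2\to\infty$. For worst-case classifiers, the largest $k$ at which some protocol has $P_e\le1/2$ is*
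$$\frac12\log_2\frac{N\epsilon^2}{\log(N\epsilon^2)}+O(1).$$

Privacy therefore halves the number of auditable attributes, to first order. Monteiro Paes et al. (2022) suggest as a rule of thumb that each group should have more samples than there are groups. Without privacy, order $\log d/\epsilon^2$ per group suffices. With privacy a requirement of their kind does hold: the threshold is $2d\log d/(\epsilon^2V_2)$ people per group.

**The Value of Interaction.** The saving $N_1/N_2$ equals $\cosh^2(\alpha/2)$ for $\alpha\le\log 3$ and $4(\sqrt{1+\kappa}-1)/(\sqrt{1+\kappa}+1)$ beyond. It exceeds $1$ for every $\alpha$, equals $2$ at $\alpha=\log8$, and increases to $4$.

**The World Population.** For $N=8\times10^9$, $\epsilon=0.01$ and $\alpha=1$, the inequality $N_2\le N$ holds only for $k\le7$. This evaluates an asymptotic formula and is not a finite-sample guarantee. A cruder finite-sample bound (Appendix D) gives $P_e>0.6$ for every $k\ge11$, under (A).

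**Other Thresholds.** Monteiro Paes et al. (2022) test $\gamma\le0$ against $\gamma\ge\epsilon$. Our upper bounds apply after shifting the decision threshold. For $\epsilon\le1/3$, our lower bounds apply with $\epsilon/(1-\epsilon)$ in place of $\epsilon$. Indeed, in the family of Appendix C the auditor can overwrite each label by the personalized prediction with probability $\epsilon$. This sends $\gamma_j$ to $\epsilon+(1-\epsilon)\gamma_j$.

## 4 Estimating the Benefit of Personalization under Privacy

### 4.1 Estimation Framework

Let $R^*$ be the infimum, over all fully interactive protocols and estimators $\hat\gamma$, of the worst-case value of $\mathbb E(\hat\gamma-\gamma)^2$.

**Theorem 2 (Minimax MSE).** *Fix $\alpha>0$ and assume (A). If $d\to\infty$ and $N\ge8d^2\log d/V_2$, then*
$$R^*=(1+o(1))\,\frac{d^2\log d}{2NV_2}.$$
*A two-round protocol attains the upper bound for every pair of classifiers.*

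### 4.2 Implications of the Limits of Estimation

The non-private lower bound has order $d\log d/N$. Privacy raises it by a factor of order $d$, and Theorem 2 shows that no further increase is possible, even in the constant. The optimal estimator takes the smallest second-round estimate and adds half of its asymptotic worst-case downward bias.

## 5 Final Remarks and Limitations

**Limitations.** The theorems are asymptotic in $d$ and assume equally likely groups and pure privacy at a fixed level. They do not cover approximate privacy or a trusted aggregator. The lower bounds are worst-case, and auditing may be easier when the public features reveal much about the group.

**Recommendations.** When there are many groups and attributes must stay locally private, an auditor should spend a small part of the sample on screening and focus the remaining reports on the suspected groups. Returning to the same people brings no further first-order saving in the worst case.

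## References

Acharya, J., Canonne, C., Sun, Z., and Tyagi, H. (2023). Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*.

Bassily, R. and Smith, A. (2015). Local, private, efficient protocols for succinct histograms. *STOC*.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22.

Canonne, C. and Gentle, A. (2025). Locally private histograms in all privacy regimes. *ITCS*.

Cornelis, L., Bernárdez, G., Jeong, H., and Miolane, N. (2026). When machine learning gets personal: Evaluating prediction and explanation. *ICLR*. arXiv:2502.02786.

Duchi, J. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.

Even-Dar, E., Mannor, S., and Mansour, Y. (2002). PAC bounds for multi-armed bandit and Markov decision processes. *COLT*.

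Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Jagielski, M., et al. (2019). Differentially private fair learning. *ICML*.

Joseph, M., Mao, J., Neel, S., and Roth, A. (2019). The role of interactivity in local differential privacy. *FOCS*.

Joseph, M., Mao, J., and Roth, A. (2020). Exponential separations in local differential privacy. *SODA*.

Juarez, M. and Korolova, A. (2023). "You can't fix what you can't measure": Privately measuring demographic performance disparities in federated learning. *Workshop on Algorithmic Fairness through the Lens of Causality and Privacy*.

Monteiro Paes, L., Long, C., Ustun, B., and Calmon, F. (2022). On the epistemic limits of personalized prediction. *NeurIPS*.

Monteiro Paes, L., Suresh, A. T., Beutel, A., Calmon, F., and Beirami, A. (2023). Multi-group fairness evaluation via conditional value-at-risk testing. arXiv:2312.03867.

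Mozannar, H., Ohannessian, M., and Srebro, N. (2020). Fair learning with private demographic data. *ICML*.

Qin, Z., et al. (2016). Heavy hitter estimation over set-valued data with local differential privacy. *CCS*.

Steinberger, L. (2024). Efficiency in local differential privacy. *Annals of Statistics*, 52.

Wang, T., Blocki, J., Li, N., and Jha, S. (2017). Locally differentially private protocols for frequency estimation. *USENIX Security*.

Ye, M. and Barg, A. (2018). Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Transactions on Information Theory*, 64.

# Supplementary Material

Write $L=\log d$. Norms are Euclidean. All $O(\cdot)$ and $o(\cdot)$ terms depend only on $\alpha$ and explicitly fixed constants. In particular, they are uniform in $\epsilon$, the protocol, the group and the stopping time.

## A Proof of Lemma 1

If $Z\in[a,\kappa a]$ has mean $u$, then $\mathbb E(\kappa a-Z)(Z-a)\ge0$ gives $\operatorname{Var}Z\le g(a,u)$. Equality holds when $Z$ takes only the endpoint values. Part (i) is the maximization of a quadratic.

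For (ii), put $u=ay$. For fixed $y\in[1,\kappa]$, the left side is convex in $a$ and the right side is affine. So it suffices to check $a=1$ and $a=1/\kappa$.

If $\kappa\le3$, then $V_2=V_1+V_1^2$. Take $\lambda=2V_1$ and $u_\pm=(1+\kappa^{\pm1})/2-V_1$. Expanding gives
$$V_2+\lambda(u-1)=g(1,u)+(u-u_+)^2=g(1/\kappa,u)+(u-u_-)^2.$$
Here $1<u_+<\kappa$ and $u_-<1$. The condition $u_-\ge1/\kappa$ is equivalent to $\kappa\le3$.

If $\kappa>3$, put $p=\kappa-1/\kappa$, $p'=1-1/\kappa$ and $z=u-1/\kappa\ge0$. Take
$$\lambda=(\sqrt p-\sqrt{p'})^2=p'(\sqrt{\kappa+1}-1)^2\ge p'.$$
Then $V_2+\lambda(u-1)=\lambda z$, and
$$\lambda z-g(1,u)=(z-\sqrt{pp'})^2,\qquad \lambda z-g(1/\kappa,u)=z(\lambda-p'+z)\ge0.$$
Equality holds at $u_+=1/\kappa+\sqrt{pp'}\in(1,\kappa)$ and at $u_-=1/\kappa$. ∎

## B Upper Bounds

**The randomizer.** Fix $K\subseteq[d]$ and a finitely supported random pair $(a,u)$ in the domain of $g$ with $\mathbb Eu=1$. Put $V=\mathbb Eg(a,u)$. Given $(a,u)$, draw independent $r_j\in\{a,\kappa a\}$ with mean $u$, for $j\in K$. Let $Q$ be the law of the message $(a,u,(r_j)_{j\in K})$.

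A person with $S\notin K$ samples from $Q$. A person with $S=j\in K$ samples from the law with density $r_j$ relative to $Q$. At each message all these densities lie in $[a,\kappa a]$, so the randomizer is $\alpha$-locally private.

For $j\in K$ let $Z_j=(r_j-u)/V$. This variable is bounded, and conditional independence gives $\mathbb E[Z_j\mid S=s]=\mathbf 1\{s=j\}$. Also $\mathbb E[Z_j^2\mid S=s]=1/V$ for $s\notin K$. If $u\equiv1$, the same identity holds for every $s\ne j$. We use two versions.

- *Unfocused:* $K=[d]$, $u\equiv1$ and $a=(\kappa+1)/(2\kappa)$. Then $V=V_1$.
- *Focused:* $|K|=\lceil d/L\rceil$, and $(a,u)$ takes the two equality values of Lemma 1(ii), weighted so that $\mathbb Eu=1$. Then $V=V_2$.

In both, $\mathbb EZ_j^2=(1+o(1))/V$. From $n$ people, form the unbiased estimate $(d/n)\sum_i\Delta(W_i,j)Z_{ij}$ of $\gamma_j$, and clip it to $[-1,1]$. Call the resulting error $\xi_j$. The summands $d\,\Delta(W_i,j)Z_{ij}$ are $O(d)$, and $|\xi_j|\le2$. Bernstein's inequality therefore gives, for all $x>0$,
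$$\Pr(|\xi_j|>x)\le2\exp\!\left(-(1-o(1))\frac{nVx^2}{2d^2}\right).\tag{1}$$

**The protocols.** For $q=1$, everyone uses the unfocused randomizer. For $q=2$, the first $\lceil N/\sqrt L\rceil$ people use it. Then $K$ is the set of $\lceil d/L\rceil$ groups with the smallest estimates, and everyone else uses the focused randomizer. In either case, let $G$ be the smallest final-round estimate.

Put $\epsilon_N=(2d^2L/(NV_q))^{1/2}$, which is at most $1/2$ in both theorems. We claim that, uniformly over distributions,
$$\mathbb E\operatorname{dist}\big(G-\gamma,\,[-\epsilon_N,0]\big)^2=o(\epsilon_N^2).\tag{2}$$

Let $D=\min_{j\in K}\gamma_j-\gamma$. For $q=1$ it is zero. For $q=2$, let $j^*$ minimize $\gamma_j$ and let $\xi'_j$ be the first-round errors. If $j^*\in K$, then $D=0$. Otherwise every estimate in $K$ is at most that of $j^*$, so $D\le|\xi'_{j^*}|+\min_{j\in K}|\xi'_j|$. By Markov's inequality,
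$$\Pr\Big(\min_{j\in K}|\xi'_j|>x\Big)\le\frac1{|K|}\sum_{j=1}^d\Pr(|\xi'_j|>x).$$
Since $d/|K|\le L$, integrating (1) gives $\mathbb ED^2=O(\epsilon_N^2\log L/\sqrt L)=o(\epsilon_N^2)$.

Now condition on $K$, and let $j_K$ minimize $\gamma_j$ over $K$. The final-round errors satisfy
$$-\max_{j\in K}|\xi_j|\le G-\gamma\le D+|\xi_{j_K}|.$$
The final round has $(1-o(1))N$ people, so the exponent in (1) is $-(1-o(1))Lx^2/\epsilon_N^2$. Thus $\mathbb E\xi_{j_K}^2=O(\epsilon_N^2/L)$. A union bound over at most $e^L$ groups gives $\mathbb E(\max_j|\xi_j|-\epsilon_N)_+^2=o(\epsilon_N^2)$. This proves (2).

By (2), the estimator $G+\epsilon_N/2$ has MSE at most $(1+o(1))\epsilon_N^2/4$, the upper bound in Theorem 2. In Theorem 1(a) we have $\epsilon_N\le\epsilon/\sqrt c$. Decide $H_1$ when $G>-(\epsilon+\epsilon_N)/2$. Both error probabilities vanish by (2) and Markov's inequality. ∎

## C Lower Bounds

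### C.1 The likelihood of a transcript

Set $X=x_0$. By (A), the sign $\sigma=\Delta(W,j)\in\{\pm1\}$ does not depend on $j$ and is equivalent to $Y$. For $\theta\in[-1,1]^d$, let
$$P_\theta(S=j,\sigma)=\frac{1+\sigma\theta_j}{2d}.$$
Then $S$ is uniform and $\gamma_j=\theta_j$.

Let $\mathcal F_t$ contain the signs, the seed and the first $t$ messages. Pad the protocol to a fixed length $T$. Given the signs and seed, the probability of a message prefix factors as $\prod_iq_i^t(S_i)$, because private coins are independent. Privacy passes to prefixes by summation, so $q_i^t(s)\le\kappa q_i^t(s')$ on every possible prefix. Define
$$r_i^t(j)=\frac{q_i^t(j)}{d^{-1}\sum_sq_i^t(s)},\qquad v_i^t=\frac{\sigma_i}{d}\,r_i^t\in\mathbb R^d.$$
The entries of $r_i^t$ average to $1$ and lie in $[a,\kappa a]$, where $a\in[1/\kappa,1]$ is their minimum. Also $r_i^0\equiv1$ and $\|v_i^t\|\le\kappa/\sqrt d$. Summing over the $S_i$ shows that the density of $P_\theta$ relative to $P_{\mathbf 0}$ on $\mathcal F_t$ is
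$$\Lambda_t(\theta)=\prod_i\big(1+\langle v_i^t,\theta\rangle\big).\tag{3}$$
Under $P_{\mathbf 0}$ we have $r_i^t(j)=d\Pr(S_i=j\mid\mathcal F_t)$, so each $r_i^t$ is a martingale. At each step only the speaker's vector changes.

Put $\delta=L^{-3/2}$, $\rho=\delta\sqrt d/\kappa$ and $\Theta=\{\theta:\|\theta\|\le\rho\}$. On $\Theta$ we have $|\langle v_i^t,\theta\rangle|\le\delta$. So (3) is a positive martingale of mean one. It defines a probability law $P_\theta$ on $\mathcal F_T$ for every $\theta\in\Theta$, even outside the cube.

Under this law,
$$\tilde v_i^t=\frac{v_i^t}{1+\langle v_i^t,\theta\rangle}$$
is a martingale. Indeed, a step by person $i$ has conditional density $(1+\langle v_i^{t+1},\theta\rangle)/(1+\langle v_i^t,\theta\rangle)$ relative to $P_{\mathbf 0}$. The martingales of different people are orthogonal, since they never move at the same step.

### C.2 Priors and effective information

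Put
$$\eta=\epsilon/L^3,\qquad \mu=(\epsilon/L^2)\mathbf 1,\qquad \epsilon'=\epsilon(1+2/L^2),\qquad z_j=-\epsilon'e_j.$$
For $\|z\|\le2$, let $\pi_z$ be the density of $\mathcal N(\mu+z,\eta^2I)$, and define
$$M[z]=\int_\Theta P_\theta\,\pi_z(\theta)\,d\theta,\qquad m_t(z)=\int_\Theta\Lambda_t(\theta)\,\pi_z(\theta)\,d\theta.$$
Since $\|\mu\|+2+\eta\sqrt d=o(\rho)$, the mass of $M[z]$ is $1-o(1)$. Write $M=M[0]$ and $M_j=M[z_j]$. Their likelihood ratio on $\mathcal F_t$ is $R_j^t=m_t(z_j)/m_t(0)$.

Except with prior probability $2de^{-L^2/2}$, every coordinate is within $\epsilon/L^2$ of its mean. Hence, up to mass $o(1)$, the measure $M$ is a mixture of valid laws in $H_1$, and $M_j$ is a mixture of valid laws in $H_0$. Define the overlap
$$\Omega=\int\min\Big(dM,\ \frac1d\sum_jdM_j\Big).$$
Every decision rule and estimator based on the protocol satisfy
$$P_e\ge\Omega-o(1),\qquad \sup\mathbb E(\hat\gamma-\gamma)^2\ge(\Omega-o(1))\frac{\epsilon^2}4.\tag{4}$$
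For the second bound, take the squared distances from $\hat\gamma$ to $[0,\infty)$ and to $(-\infty,-\epsilon]$, each capped at $\epsilon^2$. They bound the two losses from below, and their sum is at least $\epsilon^2/2$.

Define
$$A^t=\sum_iv_i^t(v_i^t)^\top,\qquad B^t=A^t(I+\eta^2A^t)^{-1},\qquad b_j^t=\epsilon'^2B^t_{jj}.$$
We call $b_j^t$ the *effective information* about group $j$. We have $0\preceq B\preceq\eta^{-2}I$. Optimizing quadratics gives
$$x^\top Bx=\min_{w\in\mathbb R^d}\Big\{\sum_i\langle v_i,x-w\rangle^2+\frac{\|w\|^2}{\eta^2}\Big\},\tag{5}$$
$$x^\top Bx=\max_{y\in\mathbb R^N}\Big\{2\Big\langle\sum_iy_iv_i,x\Big\rangle-\|y\|^2-\eta^2\Big\|\sum_iy_iv_i\Big\|^2\Big\}.\tag{6}$$
The minimizer in (5) has $x-w=(I+\eta^2A)^{-1}x$. The maximizer in (6) has $\|y\|^2+\eta^2\|\sum_iy_iv_i\|^2=x^\top Bx$.

By (5), replacing $A$ by a matrix between $(1-3\delta)A$ and $(1+3\delta)A$ replaces $B$ by one between $(1-3\delta)B$ and $(1+3\delta)B$. We call this *stability*.

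### C.3 The averaged log-likelihood is nearly quadratic

We use the following covariance bounds. If a density proportional to $e^{-\Psi}$ on $\mathbb R^d$ satisfies $0\prec H_-\preceq\nabla^2\Psi\preceq H_+$, then
$$H_+^{-1}\preceq\operatorname{Cov}\preceq H_-^{-1}.$$
The left inequality is the Cramér–Rao bound, and the right is the Brascamp–Lieb inequality.

**Lemma 2.** *For each stopping time $\tau\le T$ there is an event $\mathcal G\in\mathcal F_\tau$ with $\sup_{\|z\|\le2}M[z](\mathcal G^c)=o(1)$ and the following property. On $\mathcal G$, uniformly for $\|z\|\le2$, we have $\log m_\tau(z)=\varphi(z)+o(1)$, where*
$$(1-3\delta)B^\tau\preceq-\nabla^2\varphi(z)\preceq(1+3\delta)B^\tau.$$

*Proof.* Let $\ell$ be the $C^2$ function that equals $\log(1+x)$ on $[-\delta,\delta]$ and is quadratic on each side. For large $d$, we have $-\ell''\in[1-3\delta,1+3\delta]$. Put
$$e^{-\Psi_z(\theta)}=\pi_z(\theta)\exp\Big(\sum_i\ell(\langle v_i^\tau,\theta\rangle)\Big),\qquad \varphi(z)=\log\int_{\mathbb R^d}e^{-\Psi_z}.$$
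Let $\nu_z$ be the probability law proportional to $e^{-\Psi_z}$. Differentiation gives
$$-\nabla^2\varphi=\eta^{-2}I-\eta^{-4}\operatorname{Cov}(\nu_z).$$
The Hessian of $\Psi_z$ lies between the matrices $(1\pm3\delta)A^\tau+\eta^{-2}I$. The Hessian claim now follows from the covariance bounds, stability, and the identity
$$\eta^{-2}I-\eta^{-4}(A+\eta^{-2}I)^{-1}=A(I+\eta^2A)^{-1}.$$

Since $m_\tau(z)=e^{\varphi(z)}\nu_z(\Theta)$, it remains to control $\nu_z(\Theta)$. Let $C$ be $\Theta$ or $\mathbb R^d$, and let $\hat\theta$ minimize $\Psi_z$ on $C$. Strong convexity gives $\langle\nabla\Psi_z(\theta),\theta-\hat\theta\rangle\ge\eta^{-2}\|\theta-\hat\theta\|^2$ on $C$. The field $(\theta-\hat\theta)e^{-\Psi_z}$ has nonnegative outward flux from $C$. The divergence theorem therefore gives
$$\mathbb E_{\nu_z}\big[\|\theta-\hat\theta\|^2\mid\theta\in C\big]\le d\eta^2.\tag{7}$$

Let $\hat\theta_z$ be the minimizer on $\Theta$. It is a proximal map of $\mu+z$, hence $1$-Lipschitz in $z$. Set $\mathcal G=\{\|\hat\theta_0\|\le\rho/2\}$.

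In the mixture $M[z]$, the posterior law of $\theta$ given $\mathcal F_\tau$ is $\nu_z$ conditioned on $\Theta$. So (7) and the triangle inequality give
$$\int\|\hat\theta_0\|\,dM[z]\le\|\mu\|+4+2\eta\sqrt d=o(\rho).$$
Markov's inequality yields $M[z](\mathcal G^c)=o(1)$.

On $\mathcal G$, each $\hat\theta_z$ is at distance at least $\rho/2-2$ from the boundary of $\Theta$, so it is the global minimizer. Then (7) with $C=\mathbb R^d$ gives $\nu_z(\Theta^c)\le d\eta^2/(\rho/2-2)^2=o(1)$. ∎

**Lemma 3.** *Fix $0<\beta<\beta'<1$. For every group $j$ and stopping time $\tau\le T$,*
$$M_j\big(b_j^\tau\le2\beta L,\ R_j^\tau>d^{\beta'}\big)=o(1).$$

*Proof.* Let $s=L^{-1/2}$. By Markov's inequality, $m_\tau((1+s)z_j)/m_\tau(z_j)\le L$ outside a set of $M_j$-mass $1/L$. Suppose that this holds, that $\mathcal G$ holds, and that $b_j^\tau\le2\beta L$.

Put $f(x)=\varphi(xz_j)$. By Lemma 2, the function $f(x)+(1+3\delta)\beta Lx^2$ is convex. Comparing its slopes on $[0,1]$ and $[1,1+s]$ gives
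$$f(1)-f(0)\le\frac{f(1+s)-f(1)}s+(1+3\delta)(1+s)\beta L\le(\beta+o(1))L.$$
The left side is $\log R_j^\tau+o(1)$. ∎

### C.4 Little information implies large overlap

**Lemma 4.** *Fix $\beta\in(0,1)$ and let $p=d^{-1}\sum_jM_j(b_j^T\le2\beta L)$. Then $\Omega\ge p^2/2-o(1)$. If $p\to1$, then $\Omega\to1$.*

*Proof.* Work at time $T$, and fix $\beta'\in(\beta,1)$. Let $I_j$ indicate the event $\mathcal G\cap\{b_j\le2\beta L,\ R_j\le d^{\beta'}\}$, and put $Z=d^{-1}\sum_jR_jI_j$. Then $\Omega\ge\int\min(1,Z)\,dM$. Lemmas 2 and 3 give $\int Z\,dM=p-o(1)$.

Suppose $I_j=I_l=1$. By Lemma 2, the quantity $-z_j^\top\nabla^2\varphi\,z_l$ differs from $\epsilon'^2B_{jl}$ by at most $3\delta\sqrt{b_jb_l}=o(1)$. Integrating over the parallelogram spanned by $z_j$ and $z_l$ gives
$$R_jR_l=\exp\big(\epsilon'^2B_{jl}+o(1)\big)\,\frac{m(z_j+z_l)}{m(0)}.\tag{8}$$
The last ratio has $M$-integral at most $1$. So the pairs with $\epsilon'^2B_{jl}\le1/L$ contribute at most $1+o(1)$ to $\int Z^2dM$.

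On every transcript, $B\preceq\eta^{-2}I$ gives $\sum_l(\epsilon'^2B_{jl})^2=O(L^{12})$. For each $j$ there are therefore only $O(L^{14})$ remaining indices $l$. Since $R_lI_l\le d^{\beta'}$, these pairs contribute at most $O(L^{14})d^{\beta'-1}\int Z\,dM=o(1)$. Thus $\int Z^2dM\le1+o(1)$.

Applying Cauchy–Schwarz to $Z=\min(1,Z)\max(1,Z)$ gives $p^2\le2\Omega+o(1)$. If $p\to1$, then $\int(Z-1)^2dM\to0$, and so $\Omega\to1$. ∎

### C.5 Interaction cannot concentrate on the harmed group

**Lemma 5.** *Fix $0<c<\beta<1$. Every fully interactive protocol with $N=\lfloor cN_2\rfloor$ satisfies $d^{-1}\sum_jM_j(b_j^T>2\beta L)=o(1)$.*

*Proof.* Fix $c<c_1<c_2<\beta<\beta'<1$. Fix $\omega>0$ with $c(1+\lambda\omega/V_2)<c_1$. Note that $N\ge d^2$ for large $d$.

*Step 1: few groups have excess information at the end.* Let
$$H=\Big\{j:\ b_j^T>2c_1L,\ \ \frac1N\sum_ir_i^T(j)\le1+\omega\Big\}.$$
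If $H$ is nonempty, take $x=e_j$ and $w=\mathbf 1_H/|H|$ in (5), and average over $j\in H$. Write $\operatorname{Var}_H$ for the variance over a uniform element of $H$. Lemma 1(ii) gives
$$\frac1{|H|}\sum_{j\in H}B^T_{jj}\le\frac1{d^2}\sum_i\operatorname{Var}_H(r_i^T)+\frac1{|H|\eta^2}\le\frac{N(V_2+\lambda\omega)}{d^2}+\frac1{|H|\eta^2}.$$
Multiply by $\epsilon'^2$. The left side exceeds $2c_1L$, and the first term on the right is smaller by a positive constant times $L$. Hence $|H|=O(L^5)$ on every transcript.

Fix $\theta\in\Theta$. We have $r_i^t(j)=(1+O(\delta))\,d\sigma_i\tilde v_i^t(j)$. The variables $d\sigma_i\tilde v_i^t(j)$ are bounded orthogonal martingales that start at $1+O(\delta)$. By Chebyshev's inequality, the second condition defining $H$ fails with probability $O(1/N)$. Therefore
$$\sum_jP_\theta(b_j^T>2c_1L)=O(L^5).\tag{9}$$

*Step 2: few groups ever have excess information.* Under full interaction $b_j^t$ need not increase with $t$, so this needs an argument. Let $\mathcal C_j$ be the event that $b_j^t>2c_2L$ for some $t$. Let $\tau_j$ be the first such time, or $T$ if there is none.

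Keep $\theta$ fixed, and build $\tilde B$ from the $\tilde v_i$ as $B$ was built from the $v_i$. Stability gives $\tilde B_{jj}=(1+O(\delta))B_{jj}$. On $\mathcal C_j$, put $h=\tilde B_{jj}^{\tau_j}$, which is at least $1$ for large $d$. Let $y$ attain (6) for $\tilde B^{\tau_j}$ and $x=e_j$, and put
$$\zeta=\sum_iy_i(\tilde v_i^T-\tilde v_i^{\tau_j}).$$
Orthogonality gives $\mathbb E_\theta[\|\zeta\|^2\mid\mathcal F_{\tau_j}]=O(\|y\|^2/d)=O(h/d)$. So $\|\zeta\|^2=O(h/d)$ with conditional probability at least $1/2$. In that case, using the same $y$ in (6) at time $T$ gives
$$\tilde B_{jj}^T\ge h-2\|\zeta\|-2\eta\sqrt h\,\|\zeta\|-\eta^2\|\zeta\|^2=(1-o(1))h,$$
and so $b_j^T>2c_1L$. Thus $P_\theta(\mathcal C_j)\le2P_\theta(b_j^T>2c_1L)$. Summing with (9) and integrating over $\theta$ gives
$$\sum_jM(\mathcal C_j)=O(L^5).\tag{10}$$

*Step 3: the harmed group is rarely one of them.* At time $0$, the choice $w=\mathbf 1/d$ in (5) gives $b_j^0\le\epsilon'^2/(d\eta^2)=o(1)$. One step changes only one $v_i$, and the previous minimizer in (5) has $\|e_j-w\|\le1$. So one step raises $B_{jj}$ by at most $\kappa^2/d$. It follows that $b_j^{\tau_j}\le2c_2L+o(1)\le2\beta L$ on every transcript.

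Since $\mathcal C_j\in\mathcal F_{\tau_j}$, Lemma 3 at time $\tau_j$ gives
$$M_j(\mathcal C_j)\le o(1)+d^{\beta'}M(\mathcal C_j).$$
By (10), the average over $j$ is at most $o(1)+O(L^5)d^{\beta'-1}=o(1)$. Finally, $\{b_j^T>2\beta L\}\subseteq\mathcal C_j$. ∎

### C.6 Conclusion of the proofs

*Theorem 1(b).* Adding people whom the protocol ignores, we may assume $N=\lfloor cN_2\rfloor$. Lemmas 4 and 5 give $\Omega\to1$. Apply (4), and recall that guessing has $P_e=1$. ∎

*Theorem 1(c).* Taking $w=\mathbf 1/d$ in (5) gives
$$b_j^T\le\frac{\epsilon'^2}{d^2}\sum_i(r_i^T(j)-1)^2+o(1).$$
By Lemma 1(i), we have $d^{-1}\sum_j(r_i^T(j)-1)^2\le V_1$ on every transcript.

In one round, messages are independent given $\mathcal F_0$, and $r_i^T$ depends only on $\mathcal F_0$ and person $i$'s message. By (3), for $\theta\in\Theta$ the conditional law of that message has density $1+O(\delta)$ relative to its conditional law under $P_{\mathbf 0}$. The restriction of $P_\theta$ to $\mathcal F_0$ depends only on $\sum_j\theta_j$, so by symmetry all the $M_j$ agree on $\mathcal F_0$. Therefore
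$$\frac1d\sum_j\int b_j^T\,dM_j\le(1+o(1))\frac{\epsilon^2NV_1}{d^2}+o(1)\le(2c+o(1))L.$$
For fixed $\beta\in(c,1)$, Markov's inequality gives $p\ge1-c/\beta-o(1)$ in Lemma 4. Apply (4) and let $\beta\uparrow1$. ∎

*Theorem 2, lower bound.* Fix $c<1$ and set $\epsilon^2=2c\,d^2L/(NV_2)\le1/4$, so that $N=cN_2$. Lemmas 4 and 5 give $\Omega\to1$. Then (4) gives $R^*\ge(c-o(1))\,d^2L/(2NV_2)$. Let $c\uparrow1$. ∎

*Corollary 1.* Apply Theorem 1(a) with $c=2$ and Theorem 1(b) with $c=1/2$. The largest admissible $d=2^k$ has $d^2\log d$ within constant factors of $N\epsilon^2$. Solving for $k$ gives the claim. ∎

## D The Finite-Sample Bound

This is a two-point bound of the kind proved by Joseph et al. (2019). Compare $\theta=\mathbf 0$ with $\theta=-\epsilon e_1$, and put $x=\epsilon/d$. Since $r=r_i^T(1)\in[1/\kappa,\kappa]$,
$$(1-x\sigma_ir)^2\le1-2x\sigma_ir+x^2(2r\cosh\alpha-1).$$
The right side is affine in $r$. With $r_i^t(1)$ in place of $r$, its product over $i$ is therefore a $P_{\mathbf 0}$-martingale, with mean $(1+x^2(2\cosh\alpha-1))^N$. By (3) and the inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$,
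$$P_e\ge1-\frac12\left[\exp\!\left(\frac{N\epsilon^2(2\cosh\alpha-1)}{d^2}\right)-1\right]^{1/2}.$$
For $N=8\times10^9$, $\epsilon=0.01$, $\alpha=1$ and $k\ge11$, the exponent is below $0.4$, so $P_e>0.6$. ∎
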